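\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{re}{Remark}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\cE{{\cal E}}
\def\e{\varepsilon}
\def\d{\delta}
\def\one{{\bf 1}}
\def\tr{{\rm tr}\,}
\def\la{\langle}
\def\ra{\rangle}
\def\pf{\noindent{\bf Proof: \ }}
\def\endpf{\hfill\vrule height6pt width6pt depth0pt\medskip}

\title{Gaussian isoperimetry for $k$ sets\\ beyond the cross-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $k>n+1$, the least Gaussian boundary measure of a partition of $\R^n$ into $k$ sets of equal measure exceeds that of the simplicial partition of $\R^{k-1}$. We find the order of the relative excess for $2n\le k\le n^p$, where $p$ is fixed and $n$ is large. It is $1/(n\log n)$ for $k=2n$, it is $(\log n)^{1/3}/n$ for $3n\le k\le n(\log n)^{2/3}$, and it reaches $(\log n)/n$ at $k=n\log n$. The same estimates hold on the sphere $S^{n-1}$.
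\end{abstract}

\section{Introduction}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$. For a measurable partition $A=\{A_1,\dots,A_k\}$ of $\R^n$, let $P(A)$ be the Gaussian measure of its boundary, that is, half the sum of the Gaussian perimeters of the $A_i$. A hyperplane through the origin has measure $1/\sqrt{2\pi}$. Let $P(n,k)$ be the infimum of $P(A)$ over partitions into $k$ sets of measure $1/k$.

Schechtman \cite{sc} used the Voronoi cells of the vertices $\pm e_i$ of a cross-polytope to show that $P(n,k)$ is of order $\sqrt{\log k}$ for even $k\le 2n$, and asked what happens for much larger $k$. Milman and Neeman \cite{mn} later proved that the simplicial partition is the unique minimizer when $k\le n+1$. Consequently, for all $n$ and $k$,
\[
P(n,k)\ge P(k):=\frac{m_k}{\sqrt2},\qquad m_k=\E\max_{i\le k}g_i,
\]
where the $g_i$ are independent $N(0,1)$ variables. The inequality is strict for $k>n+1$ (see also \cite{lw}), but these works give no estimate of the gap. The cross-polytope partition into $2n$ sets has $P(A)=\E\max_{i\le n}|g_i|/\sqrt2$. By a computation of Kabluchko, Litvak and Zaporozhets \cite{klz}, this exceeds $P(2n)$ only by the factor $1+(1+o(1))/(8n\log n)$.

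We ask how well one can do with more than $2n$ sets. It turns out that this accuracy survives the addition of about $n/(\log n)^{4/3}$ sets, and no more.

\medskip
\noindent{\bf Main Result} {\em Fix $p>1$. For $n$ large and $2n\le k\le n^p$,
\[
\frac{P(n,k)}{P(k)}-1\ \asymp\ \frac1{n\log k}\Big[\Big(1-\frac{2n}k\Big)(\log k)^{4/3}+\min\Big(\frac kn,\log k\Big)^2\Big],
\]
with constants depending only on $p$. The upper bound is attained by partitions into convex polyhedral cones.}
\medskip

Thus there are five ranges.
\[
\begin{array}{c|c}
\text{number of sets}&\text{order of }P(n,k)/P(k)-1\\ \hline
2n\le k\le 2n+n(\log n)^{-4/3}&1/(n\log n)\\
2n+n(\log n)^{-4/3}\le k\le 3n&(k-2n)(\log n)^{1/3}/n^2\\
3n\le k\le n(\log n)^{2/3}&(\log n)^{1/3}/n\\
n(\log n)^{2/3}\le k\le n\log n&k^2/(n^3\log n)\\
n\log n\le k\le n^p&(\log n)/n
\end{array}
\]

The proof reduces the question to an extremal problem for $k$ unit vectors in $\R^n$, one for each set. A pair of vectors with a small inner product $r$ costs $(r\log k)^2$, but the cost of a negative inner product never exceeds $1$. The reason is that by then the common face of the two sets has all but disappeared. So it pays to have a few substantially negative inner products and to keep the others very small. Beyond $2n$ vectors some inner products must be positive \cite{ra}. For $3n\le k\le n\log n$ the best compromise, up to constants, comes from elliptic quadrics over finite fields.

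The extremal problem is a relative of the problem of codes just outside the Rankin and Plotkin ranges, studied by Sidel'nikov \cite{si}, Tiet\"av\"ainen \cite{ti} and Balla \cite{ba}, where cube roots also occur. Using the trace of a cube to bound nearly orthogonal systems goes back at least to Rosenfeld \cite{ro}, and our vectors come from a classical two-weight code \cite{ck}.

To pass from an arbitrary partition to vectors we use the heat flow, in the manner of Bakry and Ledoux \cite{bl}. Lu, Wang, Wang, Xia and Zhang \cite{lw} recently reproved the theorem of \cite{mn} by heat flow and a concavity inequality of Brascamp--Lieb type, and Milman and Xu \cite{mx} had used such an inequality to show that flat partitions are stable. Lemmas \ref{lm:conc} and \ref{lm:heat} are versions of these ideas for a general simplex, and serve here only as tools. Novaga and Song \cite{ns} combine \cite{mn} with Gaussian smoothing to find the leading term of the least surface area of lattice tiles.

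The Main Result is Corollary \ref{co:1}. Corollary \ref{co:2} is its spherical version.

\section{The excess over the simplex}

Throughout, $L=\log k$, $k$ is large, and $c,C$ are positive absolute constants which may change from line to line. We write $\varphi$ and $\Phi$ for the normal density and distribution function, and $\bar\Phi=1-\Phi$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a partition into $k$ sets of equal measure put
\[
D(A)=\sqrt2P(A)-m_k,\qquad \Theta=(1-2n/k)_+L^{4/3}+\min(k/n,L)^2 .
\]
Since $m_k\asymp\sqrt L$, we have to show that $\inf D(A)\asymp\Theta/(n\sqrt L)$.

\subsection*{The extremal problem}

Define the energy of a symmetric matrix $G$ by
\[
\cE(G)=\sum_{i\ne j}e(G_{ij}),\qquad
e(r)=\begin{cases}\min(L^2r^2,1),&r\le0,\\ L^2r^2+L^3r^3,&r\ge0.\end{cases}
\]
Note that $e(r)\ge r^2$ for $|r|\le1$. In the first lemma $L\ge1$ may be any number.

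\begin{lm}\label{lm:energy}
If $G$ is the Gram matrix of $k\ge3n/2$ unit vectors in $\R^n$, then $\cE(G)\ge c\,\Theta k^2/n$.
\end{lm}

\pf Put $d=k/n$, $\cE=\cE(G)$ and $K=\frac12\min(d-1,L)$. The rank bound gives $\sum_{i\ne j}G_{ij}^2\ge k(d-1)$, and the Schur product theorem gives $\sum_{i\ne j}G_{ij}^3\ge-k$. Since $e(r)\ge K^2(r^2+Kr^3)$, we get $\cE\ge K^2k(d-1)/2$. This accounts for the second term of $\Theta$.

Now let $k>2n$ and $J=\lceil(k-2n)/4\rceil$. It remains to show that $\cE\ge cJdL^{4/3}$. Delete the $J-1$ indices whose rows have the largest energy, and call the remaining set $S_1$. Its rows have energy at most $\cE/J$. Given $S_j$, let
\[
r_j=\max_{i\in S_j}\sum_{l\in S_j}G_{il}^2,
\]
and delete a maximizing index to get $S_{j+1}$. Then $|S_J|>k/2+n$, and $r_1\ge\dots\ge r_J\ge|S_J|/n>\max(2,d/2)$. Choose $j\le J$ maximizing $jr_j$, and put $S=S_{\lceil j/2\rceil}$, $r=r_{\lceil j/2\rceil}$. Then $r\le2r_j$. So, if $G_S$ is the corresponding submatrix, at least $j/2$ diagonal entries of $G_S^2$ are at least $r/2$. The eigenvalues $\lambda\le r/4$ of $G_S$ contribute at most $r/4$ to each of these entries. Hence
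\begin{equation}\label{eq:large}
\sum_{\lambda>r/4}\lambda^2\ge jr/8 .
\end{equation}

Write $I-G_S=N-E$, where $-N$ keeps the entries of $G_S$ below $-1/L$ and $E$ keeps the other off-diagonal entries. Then $\|E\|_2^2\le\cE/L^2$. The matrix $N$ has nonnegative entries, zero diagonal, and at most $\cE/J$ nonzero entries in each row. Bounding its row sums gives $\|N\|\le\sqrt{r\cE/J}$. Also $r/2\le r-1\le\cE/J$, so
\[
B:=\|N\|+2+r\le4\sqrt{r\cE/J}.
\]
Let $\mu_i\le1$ and $\nu_i$ be the ordered eigenvalues of $I-G_S$ and $N$, and let
\[
f(x)=2+3x-x^3=(x+1)^2(2-x)=4-(x-1)^2(x+2).
\]
Put $z_i=f(\nu_i)+B(\nu_i-\mu_i)^2$. Since $\tr N=0$ and $\tr N^3\ge0$, the Hoffman--Wielandt inequality gives
\[
\sum z_i\le2|S|+B\cE/L^2 .
\]
On the other hand:
\begin{itemize}
\item $f(\nu_i)+(\|N\|+2)(\nu_i-\mu_i)^2\ge0$ for all $i$. Use the second form of $f$ if $\nu_i\le2$ and the third if $\nu_i>2$.
\item $z_i\ge4$ if $\mu_i=1$, which happens at least $|S|-n$ times.
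\item $z_i\ge cr\mu_i^2$ if $r\ge20$ and $\mu_i\le-r/5$. Indeed, either $\nu_i\le\mu_i/2$ and $f(\nu_i)\ge|\mu_i|^3/32$, or $r(\nu_i-\mu_i)^2\ge r\mu_i^2/4$.
\end{itemize}
Thus $J\le2|S|-4n\le B\cE/L^2$. If $r\ge20$, then (\ref{eq:large}) also gives $cjr^2\le B\cE/L^2$. Since $jr^{3/2}\ge Jr_J^{3/2}$ and $r\ge r_J$, we obtain, whether or not $r\ge20$,
\[
Jr_J^{3/2}\le C\sqrt{\cE/J}\;\cE/L^2 .
\]
This says that $\cE\ge cJr_JL^{4/3}$. \endpf

\begin{lm}\label{lm:code}
Let $k\ge2n$ and $L\le n^{1/50}$. There are $k$ unit vectors in $\R^n$ whose Gram matrix satisfies $\cE(G)\le C\Theta k^2/n$. They split into mutually orthogonal groups of size at most $CL^4k/n$. Moreover $G_{ij}\le1/L$ for $i\ne j$, and $G_{ij}\ge-1/2$ unless $\{i,j\}$ is a whole group.
\end{lm}

\pf Let $q\ge L^{2/3}$ be a power of $2$. An elliptic quadric in the projective $3$-space over ${\mathbb F}_q$ has $q^2+1$ points. Of the $(q+1)(q^2+1)$ planes, $q^2+1$ meet it in one point and the others in $q+1$ points (see \cite{ck}). Let $O\subset{\mathbb F}_q^4$ consist of the $\ell=(q-1)(q^2+1)$ nonzero vectors representing its points. Put
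\[
v_x=\ell^{-1/2}\big((-1)^{{\rm Tr}(x\cdot y)}\big)_{y\in O}\in\R^\ell,\qquad x\in{\mathbb F}_q^4 .
\]
If the plane $(x-x')^\perp$ contains $j$ points of the quadric, then $\la v_x,v_{x'}\ra=(qj-q^2-1)/\ell$. So a fraction $1/(q+1)$ of the pairs have inner product in $[-1/(q-1),0]$. The others have inner product $1/(q^2+1)\le1/L$, at which $e\le2L^2/q^4\le2/q$. By averaging, for every $m\le q^4$ some $m$ of these vectors have energy at most $3m^2/q$.

Put $d=k/n$. In each of the following cases we place the groups in orthogonal subspaces and then discard any surplus vectors.

If $d\le3$, take $q\le2L^{2/3}$ and use $\lceil(k-2n)/(3\ell)\rceil$ groups with $m=5\ell$. Fill the remaining coordinates with pairs $\pm e_i$. The energy is at most $C(k-2n+\ell)q^2+2n$.

If $3<d\le L$, take the least admissible $q\ge2d$ and use $\lfloor n/\ell\rfloor$ groups with $m=\lfloor2d\ell\rfloor$. The energy is at most $Ckdq^2$.

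If $d>L$, put instead $\ell=\lceil L^4\rceil$ and use $\lfloor n/\ell\rfloor$ copies of a set of $m=\lfloor2d\ell\rfloor$ independent random vectors in $\{\pm\ell^{-1/2}\}^\ell$. By Hoeffding's and Markov's inequalities, with positive probability all their inner products lie in $[-1/L,1/L]$ and have sum of squares at most $2m^2/\ell$. The energy is at most $CkdL^2$. \endpf

\subsection*{Concavity and the heat flow}

Let $Z\sim N(0,\Gamma)$ in $\R^k$. For $h\in\R^k$ and a probability vector $a$ with positive entries, put
\[
M_\Gamma(h)=\E\max_i(Z_i+h_i),\qquad F_\Gamma(a)=\inf_h\big(M_\Gamma(h)-\la a,h\ra\big).
\]
Both are continuous in $\Gamma$, and $\E Z_\iota\le F_\Gamma(a)$ for every random index $\iota$ with law $a$. Put $d_{ij}^2=\E(Z_i-Z_j)^2$.

Suppose that $\Gamma$ is positive definite. Then $M_\Gamma$ is smooth and $\partial_iM_\Gamma$ is the probability that the maximum is attained at $i$. The Hessian $H$ has zero row sums and off-diagonal entries $-w_{ij}$, where
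\begin{equation}\label{eq:w}
w_{ij}(h)=\frac1{d_{ij}}\varphi\Big(\frac{h_i-h_j}{d_{ij}}\Big)\,
\Pb\big(Z_l+h_l\le Z_i+h_i\ \forall l\ \big|\ Z_i+h_i=Z_j+h_j\big).
\end{equation}
So $H$ is positive definite on $\one^\perp$, where we invert it. The infimum defining $F_\Gamma(a)$ is attained where $\nabla M_\Gamma(h)=a$, at a point unique up to adding constants. When $a$ is given, $H$ and $w_{ij}$ are evaluated at this point. Legendre duality and Gaussian integration by parts give
\begin{equation}\label{eq:F}
\nabla^2F_\Gamma=-H^{-1},\quad F_\Gamma=\tr H\Gamma=\sum_{i<j}w_{ij}d_{ij}^2,\quad
\frac d{ds}\Big|_0F_{\Gamma+sY}=\frac12\tr HY .
\end{equation}
The last formula also holds for $M_{\Gamma+sY}(h)$. We omit the subscript when $\Gamma=I$. Note that $0\le F(a)\le m_k=F(a^0)$, where $a^0=(1/k,\dots,1/k)$.

\begin{lm}\label{lm:conc}
$F_\Gamma(a)$ is concave in $\Gamma$. Moreover, if $G$ is the Gram matrix of vectors $v_1,\dots,v_k$, then $F_G(a)\le\sqrt2\sum_{i<j}w_{ij}|v_i-v_j|$, where the $w_{ij}$ are those of $\Gamma=I$.
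\end{lm}

\pf Let $\Gamma$ be positive definite. The probability in (\ref{eq:w}) is the distribution function of a nondegenerate Gaussian vector in $\R^{k-2}$, evaluated at a linear function of $h$. The logarithm of such a distribution function has negative definite Hessian. To see this, write it as $\E\prod_l\Phi((y_l-U_l)/\sigma)$, with $\sigma$ small and $U\sim N(0,\Sigma)$ nondegenerate. The Hessian of the logarithm is $\Sigma^{-1}(\Sigma'-\Sigma)\Sigma^{-1}$, where $\Sigma'$ is the covariance of $U$ tilted by the product. The potential of the tilted law has Hessian strictly larger than $\Sigma^{-1}$ everywhere, so $\Sigma'\prec\Sigma$ by the Brascamp--Lieb variance inequality \cite{brl}. It follows that
\begin{equation}\label{eq:logconc}
\nabla^2w_{ij}[z,z]\le\frac{\la\nabla w_{ij},z\ra^2}{w_{ij}}-w_{ij}\frac{(z_i-z_j)^2}{d_{ij}^2},
\end{equation}
and that $\nabla^2\log w_{ij}[z,z]<0$ unless $z\in\R\one$.

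For a $k\times k$ matrix $B$ with rows $B_i$, put
\[
T(B)=\sum B_{ij}B_{lm}\partial_{ijlm}M_\Gamma,\qquad q(B)=\sum B_{ij}\nabla\partial_{ij}M_\Gamma .
\]
These depend only on the symmetric part of $B$. Let $J(B)$ be the antisymmetric matrix with entries $\la\nabla w_{ij},B_i-B_j\ra$. The form of $H$ gives
\[
T(B)=\sum_{i<j}\nabla^2w_{ij}[B_i-B_j,B_i-B_j],\qquad q(B)=J(B)\one .
\]
So $J$ maps the space of antisymmetric matrices with zero row sums into itself. It is injective there: if $J(S)=0$, then $T(S)=0$ forces all $S_i-S_j\in\R\one$, so the rows of $S$ are equal and $S=0$. Hence it is onto.

Given a symmetric $Y$, put $u=H^{-1}q(Y)$. By the last paragraph there is an antisymmetric $S$ with $J(Y+S)_{ij}=w_{ij}(u_i-u_j)$. Differentiating the minimum twice and applying (\ref{eq:logconc}) to the differences of the rows of $Y+S$, we get
\begin{equation}\label{eq:second}
4\frac{d^2}{ds^2}\Big|_0F_{\Gamma+sY}(a)=T(Y)-\la u,Hu\ra
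\le-\sum_{i<j}w_{ij}\frac{(Y_{ii}+Y_{jj}-2Y_{ij})^2}{d_{ij}^2}.
\end{equation}
This proves concavity.

For the second claim let $K_{ij}=\frac12(|v_i|+|v_j|-|v_i-v_j|)$, the covariance of L\'evy's Brownian motion, and let $\Gamma_s=(1-s)^2I+2\sqrt2s(1-s)K+s^2G$. Then $d_{ij}=(1-s)\sqrt2+s|v_i-v_j|$. By (\ref{eq:F}) and (\ref{eq:second}), for $s<1$,
\[
\frac{d^2}{ds^2}F_{\Gamma_s}(a)\le-\sum_{i<j}w_{ij}\dot d_{ij}^{\,2}+\sum_{i<j}w_{ij}\dot d_{ij}^{\,2}=0 .
\]
The tangent line at $s=0$ gives the claim. \endpf

For a partition $A$ with positive measures $a_i$, let $b$ be the matrix with rows $b_i=\int_{A_i}x\,d\gamma_n$. Let $v_i$ be the rows of $H^{-1}b$, let $G$ be their Gram matrix, and put
\[
Q_\Gamma(A)=\sum\la b_i,v_i\ra=\tr HG .
\]
Taking $Z_i=\la v_i,x\ra$ and letting $\iota$ be the index of the set containing $x$ shows that $Q_\Gamma(A)\le F_G(a)$. By concavity and (\ref{eq:F}), $F_G(a)\le\frac12(F_\Gamma(a)+Q_\Gamma(A))$. Hence $Q_\Gamma(A)\le F_\Gamma(a)$. For $\Gamma=I$ the second part of Lemma \ref{lm:conc} gives more:
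\begin{equation}\label{eq:gap}
\sum_{i<j}w_{ij}\big(|v_i-v_j|-\sqrt2\big)^2\le F(a)-Q(A).
\end{equation}

In this notation, the theorem of Milman and Neeman \cite[Theorem 1.1]{mn} says that $\sqrt2P(A)\ge F(a)$ for every such partition. Its restriction $k\le n+1$ is removed by multiplying the sets by $\R^k$.

Now let $A$ have equal measures and let $X_t$ be Brownian motion in $\R^n$. Let $a(t)$ and $b(t)$ be the measures and first moments of the partition $A^t=(A-X_t)/\sqrt{1-t}$.

\begin{lm}\label{lm:heat}
For $0<t<1$ and positive definite $\Gamma$,
\[
\frac{\E F_\Gamma(a(t))}{\sqrt{1-t}}\ge F_\Gamma(a^0),\qquad
\frac{\E F(a(t))}{\sqrt{1-t}}\le m_k+D(A),
\]
and $\int_0^t\E[F(a(s))-Q(A^s)]\,ds\le2D(A)$.
\end{lm}

\pf The vector $a(t)=(\Pb(X_1\in A_i\mid X_t))_i$ is a martingale in the open simplex, with $da=b(t)\,dX_t/\sqrt{1-t}$. Since $0\le Q_\Gamma\le F_\Gamma\le M_\Gamma(0)$, It\^o's formula and localization give
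\[
\frac{\E F_\Gamma(a(t))}{\sqrt{1-t}}=F_\Gamma(a^0)+\int_0^t\frac{\E[F_\Gamma(a(s))-Q_\Gamma(A^s)]}{2(1-s)^{3/2}}\,ds .
\]
The integrand is nonnegative. Also $F(a(t))\le\sqrt2P(A^t)$, and $\E P(A^t)=\sqrt{1-t}\,P(A)$ by Fubini's theorem. \endpf

\subsection*{The cost of one inner product}

Let $\varphi_r$ be the standard bivariate normal density with correlation $r$. Put
\[
\kappa(r)=\int\varphi_r(y,y)\Phi(y)^k\,dy=\frac{\E\,\Phi\big(\sqrt{(1+r)/2}\,g_1\big)^k}{\sqrt{4\pi(1-r)}},\qquad
\chi(r)=r\kappa(r)-\int_0^r\kappa .
\]
The second expression defines $\kappa(-1)$ as well.

\begin{lm}\label{lm:kappa}
On $(-1,1)$, $\kappa$ is a power series with nonnegative coefficients, and $\kappa(0)\asymp\sqrt L/k^2$. We have $L/2\le\kappa'/\kappa\le10L$ on $[-\frac12,\frac12]$ and $\kappa\le k^{-3}$ on $[-1,-\frac12]$. Consequently
\[
\chi(r)\ge\frac{c\,e(r)}{k^2\sqrt L}\quad(|r|\le\tfrac12),\qquad
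\chi(r)\le\frac{C\,e(r)}{k^2\sqrt L}\quad(-1\le r\le\tfrac1L).
\]
\end{lm}

\pf The first claim is Mehler's formula. Integration by parts gives $\kappa(0)=m_{k+2}/((k+1)(k+2))$. Next,
\[
\frac{\kappa'(r)}{\kappa(r)}=\frac r{1-r^2}+\frac{\E_ry^2}{(1+r)^2},
\]
where $\E_r$ refers to the density proportional to $e^{-y^2/(1+r)}\Phi(y)^k$. For $|r|\le\frac12$ the logarithm of this density has second derivative below $-1$ and its mode is $(1+o(1))\sqrt{2L}$. So $\E_ry^2=(2+o(1))L$. For $r\le-\frac12$ we have $\kappa(r)\le\bar\Phi(2\sqrt{1.9L})+\Phi(\sqrt{1.9L})^k\le k^{-3}$. Finally, use $\chi(r)=\int_0^rs\kappa'(s)\,ds$ for $|r|\le\frac12$ and $\chi(r)\le\int_{-1}^0\kappa$ for $r<-\frac12$. \endpf

In the next three lemmas $\d>0$ is small and fixed, $k\ge k_0(\d)$, and $C$ does not depend on $\d$. Put $\tau=\d/2$ and define $t$ by $\tau^2=t/(1-t)$. Call a random vector $h\in\R^k$ {\em flat} if
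\[
\Pb\big(\max_ih_i-\min_ih_i>30\d\sqrt L\big)\le k^{-10}.
\]
We shall use the standard inequality $|\int_Ex\,d\gamma_n|\le\varphi(\Phi^{-1}(\gamma_n(E)))$. It implies that $z\mapsto\Phi^{-1}(\gamma_n(E+z))$ is $1$-Lipschitz.

\begin{lm}\label{lm:flat}
Suppose that $\partial_iM(h)=\Phi(f_i)$, where the $f_i$ are $\d$-Lipschitz functions of a standard Gaussian vector and $\E\Phi(f_i)=1/k$. Then $h$ is flat.
\end{lm}

\pf Outside an event of probability $2k^{-17}$, every $f_i$ is within $6\d\sqrt L$ of its median. Since $\E\Phi(f_i)=1/k$, the medians are within $7\d\sqrt L$ of $-\sqrt{2L}$. Fix an outcome outside this event, and let $y$ be the median of $\max_l(g_l+h_l)$. Then $\Phi(f_i)\ge\frac12\bar\Phi(y-h_i)$, so
\[
y-h_i\ge\sqrt{2L}-14\d\sqrt L\ge\sqrt L+1 .
\]
We have $\sum_l\bar\Phi(y-h_l)\ge\frac12$ and $\bar\Phi(z-1)\ge e^{z-1}\bar\Phi(z)$. So the maximum is below $y-1$ with probability at most $\exp(-\frac12e^{\sqrt L})\le k^{-10}$. Thus $\Phi(f_i)\le\bar\Phi(y-1-h_i)+k^{-10}$, which gives $y-h_i\le\sqrt{2L}+14\d\sqrt L$. \endpf

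With the weights $w_{ij}$ of $\Gamma=I$, put
\[
W_{ij}(h)=\frac{\E w_{ij}(h)}{\sqrt{1-t}},\qquad
\Delta(h',h)=M(h')-M(h)-\la\nabla M(h),h'-h\ra\ge0 .
\]
An entrywise approximation of $W_{ij}$ would be too weak for our purpose. The next lemma gives one that can be tested against any matrix of moderate operator norm.

\begin{lm}\label{lm:approx}
If $\|h\|_\infty\le33\d\sqrt L$, then $k^{-2-C\d}\le w_{ij}(h)\le k^{-2+C\d}$.

Let $R$ be a correlation matrix with $\|R\|_2\le\e k$, let $\xi\sim N(0,R)$, and let $h$ be a flat random vector with $\E\Delta(\tau\xi,h)\le\e$. Then for every symmetric $Y$ with zero diagonal,
\[
\Big|\sum_{i<j}Y_{ij}\big(W_{ij}(h)-\kappa(tR_{ij})\big)\Big|\le\|Y\|\sqrt\e\,k^{-1+C\d}.
\]
\end{lm}

\pf Put $\psi=\varphi/\Phi$ and $\Pi_h(y)=\prod_l\Phi(y-h_l)$. Then
\[
w_{ij}(h)=\int z_i(y)z_j(y)\,dy,\qquad z_i(y)=\psi(y-h_i)\sqrt{\Pi_h(y)} .
\]
Let $h$ lie in the cube $\|h\|_\infty\le33\d\sqrt L$, and put $y_0=\sqrt{2L}-34\d\sqrt L$. The range $y<y_0$ contributes at most $\Phi(\sqrt{2L}-\d\sqrt L)^{k-2}\le k^{-20}$ to $w_{ij}$. For $y\ge y_0$ we have $\psi(y-h_i)\le\omega(y):=2\varphi(y-33\d\sqrt L)$, and
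\begin{equation}\label{eq:env}
\omega(y)\le k^{-1+C\d},\qquad\int_{y_0}^\infty y\,\omega(y)^2dy\le k^{-2+C\d}.
\end{equation}
This gives the upper bound on $w_{ij}$. For the lower bound, integrate over the unit interval starting at $\sqrt{2L}+33\d\sqrt L$, where $\Pi_h\ge\frac12$.

Put $\Lambda(h)=\frac12\int_{y_0}^\infty\la Yz(y),z(y)\ra dy$. On the cube, $|z(y)|\le\sqrt k\,\omega(y)$, and the derivative of $z(y)$ in $h$ has norm at most $Cy\omega(y)+k\omega(y)^2$. By (\ref{eq:env}), $\Lambda$ has Lipschitz constant at most $\|Y\|k^{-3/2+C\d}$ there. If $h,h'$ are in the cube and $h-h'\perp\one$, the lower bound on $w_{ij}$ gives $\Delta(h',h)\ge k^{-1-C\d}|h-h'|^2$. Hence
\begin{equation}\label{eq:lip}
|\Lambda(h)-\Lambda(h')|\le\|Y\|k^{-1+C\d}\sqrt{\Delta(h',h)} .
\end{equation}

Now take $h'=\tau\xi$, and add a constant to the random $h$ so that $h-h'\perp\one$. Both vectors lie in the cube with probability at least $1-2k^{-10}$. Since $w_{ij}\le1$ and $\e\ge k^{-1/2}$, the exceptional event is negligible, here and below. By (\ref{eq:lip}) it suffices to treat $h=\tau\xi$.

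For $y\ge y_0$ let $S=\sum_l\bar\Phi(y-\tau\xi_l)$, so that $\E S=k\bar\Phi(y\sqrt{1-t})$. The Hermite expansion gives $|{\rm Cov}(f(\xi_i),f(\xi_j))|\le|R_{ij}|\,\E f(\xi_i)^2$ for every $f$. As $\sum|R_{ij}|\le\e k^2$, we get ${\rm Var}\,S\le\e k^{C\d}$. On the cube, $\Pi_h(y)$ is within $k^{-1+C\d}$ of $e^{-S}$. Likewise $\Phi(y\sqrt{1-t})^k$ is within $k^{-1+C\d}$ of $e^{-\E S}$, and $\psi(y-h_i)=(1+O(k^{-1+C\d}))\varphi(y-h_i)$. By (\ref{eq:env}), up to an error $\|Y\|\sqrt\e\,k^{-1+C\d}$ the sum $\sum_{i<j}Y_{ij}\E w_{ij}(h)$ therefore equals
\[
\sum_{i<j}Y_{ij}\int\E\big[\varphi(y-\tau\xi_i)\varphi(y-\tau\xi_j)\big]\Phi(y\sqrt{1-t})^k\,dy .
\]
Here we restored the negligible range $y<y_0$. The expectation is the density of $(g_i+\tau\xi_i,g_j+\tau\xi_j)$ at $(y,y)$, so the integral is $\sqrt{1-t}\,\kappa(tR_{ij})$. \endpf

\begin{lm}\label{lm:expand}
Let $R$ be a correlation matrix with $\|R\|_2\le\e k$, and let $\Gamma=(1-t)I+tR$. Then $M_\Gamma(0)\le m_k+\e k^{C\d}$ and
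\[
\Big|F_\Gamma(a^0)-m_k+\sum_{i<j}\int_0^{tR_{ij}}\kappa\Big|\le\|R\|\sqrt\e\,k^{-1+C\d}.
\]
\end{lm}

\pf For $0\le s\le1$ let $R_s=(1-s)I+sR$, $\Gamma_s=(1-t)I+tR_s$ and $\xi\sim N(0,R_s)$. Then $M_{\Gamma_s}(z)=\sqrt{1-t}\,\E M(\tau\xi+z/\sqrt{1-t})$. Choose $z$ with $\nabla M_{\Gamma_s}(z)=a^0$ and put $h=\tau\xi+z/\sqrt{1-t}$.

Write $\xi_i=\la v_i,x\ra$ with unit vectors $v_i$ and $x$ standard Gaussian. Each difference $h_i-h_l$ is $\d$-Lipschitz in $x$. Compensating for these differences by a shift of $g_i$ shows that $\Phi^{-1}(\partial_iM(h))$ is $\d$-Lipschitz. So $h$ is flat by Lemma \ref{lm:flat}, and clearly $\tau\xi$ is flat too. By (\ref{eq:F}),
\[
\frac d{ds}M_{\Gamma_s}(0)=-t\sum_{i<j}R_{ij}W_{ij}(\tau\xi),\qquad
\frac d{ds}F_{\Gamma_s}(a^0)=-t\sum_{i<j}R_{ij}W_{ij}(h).
\]
By the first part of Lemma \ref{lm:approx}, both derivatives are at most $\e k^{C\d}$ in absolute value. This proves the first claim, and also shows that
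\[
\sqrt{1-t}\,\E\Delta(\tau\xi,h)=M_{\Gamma_s}(0)-F_{\Gamma_s}(a^0)\le\e k^{C\d}.
\]
Apply the second part of Lemma \ref{lm:approx} to $R_s$ and $Y=t(R-I)$, with $\e k^{C\d}$ in place of $\e$, and integrate in $s$. \endpf

\subsection*{The two bounds}

\begin{pr}\label{pr:lower}
For $p>1$, $n\ge n_0(p)$ and $2n\le k\le n^p$, every partition $A$ of $\R^n$ into $k$ sets of equal measure has $D(A)\ge c_p\Theta/(n\sqrt L)$.
\end{pr}

\pf Since $\Theta\le2L^2$, we may assume that $D=D(A)\le L^2/n$. Put $\sigma=k^{-1/(4p)}$ and $\beta=1/(40p)$, so that $D\le\sigma^2$. Fix $\d=\d(p)$ so small that $11t\le\beta/10$ and $\sigma^{1/8}k^{C\d}\le k^{-\beta}$ for the constants $C$ occurring below.

\smallskip
{\em Step 1. There are unit vectors $u_i\in\R^n$, with Gram matrix $R$, such that
\begin{equation}\label{eq:vectors}
\|R\|_2\le\e k,\qquad\sum\la b_i,u_i\ra\ge m_k-\e,\qquad\text{where }\e=\sigma^{1/4}k^{C\d}.
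\end{equation}}
By Lemma \ref{lm:heat} there is $0<s\le\sigma$ with
\[
\E[F(a(s))-Q(A^s)]\le2\sigma,\qquad\E[m_k-F(a(s))]\le\sigma m_k .
\]
Let $\omega_j$ be the squared norm of the Hermite component of degree $j$ of $1_{A_i}$. Hypercontractivity gives $\sum_jL^{-j}\omega_j\le k^{-2/(1+1/L)}\le e^2k^{-2}$. Therefore
\[
\E\Big|\frac{b_i(s)}{\sqrt{1-s}}-b_i\Big|^2=\sum_{j\ge2}js^{j-1}\omega_j\le\frac{C\sigma L^2}{k^2}.
\]
By Lemmas \ref{lm:flat} and \ref{lm:approx}, with probability at least $1-k^{-10}$ the weights at $a(s)$ are all at least $k^{-2-C\d}$. By Markov's inequality we can fix an outcome for which this holds and
\[
m_k-Q(A^s)\le C\sigma\sqrt L,\qquad\sum_i\Big|\frac{b_i(s)}{\sqrt{1-s}}-b_i\Big|^2\le\frac{C\sigma L^2}k .
\]
Let $v_i$ be the vectors associated with $A^s$. By (\ref{eq:gap}) and the Cauchy--Schwarz inequality, the average of $\big||v_i-v_j|^2-2\big|$ over all $i,j$ is at most $\sqrt\sigma k^{C\d}$. Since $\sum v_j=0$, the average of $|v_i-v_j|^2$ over $j$ is $|v_i|^2+\frac1k\sum|v_j|^2$. It follows that the averages of $\big||v_i|^2-1\big|$ and of $|\la v_i,v_j\ra|$ are at most $\sqrt\sigma k^{C\d}$.

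Let $u_i$ be a unit vector with $v_i=|v_i|u_i$. The averages of $|u_i-v_i|$ and of $|R_{ij}|$ obey the same bound, which gives the first part of (\ref{eq:vectors}). For the second, start from $Q(A^s)=\sum\la b_i(s),v_i\ra$. Replace $b_i(s)/\sqrt{1-s}$ by $b_i$ using the Cauchy--Schwarz inequality, and then $v_i$ by $u_i$ using $|b_i|\le C\sqrt L/k$.

\smallskip
{\em Step 2. The vectors determine the weights at time $t$.} Put $\xi_i=\la u_i,X_t\ra/\sqrt t$ and let $\nabla M(h)=a(t)$. By Lemma \ref{lm:flat}, $h$ is flat. We have $\Delta(\tau\xi,h)=M(\tau\xi)-\la a(t),\tau\xi\ra-F(a(t))$ and $\E\,a_i(t)X_t=tb_i$. So
\[
\sqrt{1-t}\,\E\Delta(\tau\xi,h)=M_{(1-t)I+tR}(0)-t\sum\la b_i,u_i\ra-\sqrt{1-t}\,\E F(a(t))\le\e k^{C\d},
\]
by Lemma \ref{lm:expand}, (\ref{eq:vectors}) and Lemma \ref{lm:heat}. Thus Lemma \ref{lm:approx} applies to $R$ and $h$, with error $\|Y\|k^{-1-\beta}$.

\smallskip
{\em Step 3. The excess controls the energy.} Since $\|R\|$ may be large, we truncate. For $\lambda\ge1$, let $G$ be obtained from $R$ by replacing the eigenvalues above $\lambda$ by $0$. Let $R'$ be $G$ with its diagonal replaced by ones. It is a correlation matrix with $\|R'\|\le2\lambda$ and $\|R'\|_2\le2\e k$. Put $Y=t(R'-I)$. By Lemma \ref{lm:heat} and the concavity of $F_\Gamma$,
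\[
F_{I+Y}(a^0)\le\frac{\E F_{I+Y}(a(t))}{\sqrt{1-t}}\le m_k+D-\sum_{i<j}Y_{ij}W_{ij}(h).
\]
Evaluate the left side by Lemma \ref{lm:expand} and the right side by Step 2. This gives
\[
\sum_{i<j}\chi(tG_{ij})+t\sum_{i<j}G_{ij}\big(\kappa(tR_{ij})-\kappa(tG_{ij})\big)\le D+C\lambda k^{-1-\beta}.
\]
Since $R\succeq G\succeq0$ and $\kappa$ has nonnegative coefficients, the matrix with entries $\kappa(tR_{ij})-\kappa(tG_{ij})$ is positive semidefinite by the Schur product theorem. Its inner product with $G$ is therefore nonnegative. Removing the diagonal terms shows that the second sum is at least $-\kappa'(t)\tr(R-G)$. By Lemma \ref{lm:kappa}, $\kappa'(t)\le k^{-2+11t}$. The same lemma and $e(tr)\ge t^3e(r)$ now give
\begin{equation}\label{eq:key}
\frac{c_p\,\cE(G)}{k^2\sqrt L}\le D+C\lambda k^{-1-\beta}+k^{-2+\beta/10}\,\tr(R-G).
\end{equation}

\smallskip
{\em Step 4. The choice of $\lambda$.} Put $d=k/n$. We have $\cE(G)\ge\tr G^2-k$, $\tr(R-G)\le k$ and $D\le L^2d/k$. So (\ref{eq:key}) gives $\tr G^2\le k^{1+\beta/9}(d+\lambda k^{-\beta})$ for every $\lambda\ge1$. The eigenvalues of $R$ in $(\lambda/2,\lambda]$ thus have sum at most $2k^{1+\beta/9}(d/\lambda+k^{-\beta})$. All eigenvalues are at most $k$. Summing over dyadic intervals, we find that for $\lambda=dk^{\beta/2}$,
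\[
\tr(R-G)\le k^{1-\beta/3}.
\]
For this $\lambda$, the right side of (\ref{eq:key}) is at most $D+Ck^{-\beta/5}/n$.

Finally, $G$ is the Gram matrix of $k$ vectors in the unit ball of $\R^n$, and all but $2k^{1-\beta/3}$ of them have squared length at least $\frac12$. Discard the short ones and normalize the others. This multiplies the energy by at most $8$. With $L$ kept fixed, the change in the number of vectors multiplies $\Theta$ by $1+o(1)$, since $\Theta\ge4$. Lemma \ref{lm:energy} gives $\cE(G)\ge c\,\Theta k^2/n$, and the proposition follows. \endpf

\begin{pr}\label{pr:upper}
If $n$ is large, $k\ge2n$ and $L\le n^{1/50}$, there is a partition $A$ of $\R^n$ into $k$ convex polyhedral cones of equal measure with $D(A)\le C\Theta/(n\sqrt L)$.
\end{pr}

\pf Take the vectors $v_i$ of Lemma \ref{lm:code}, with Gram matrix $G$ and largest group size $m$. Put $\theta=L^4m/k$ and $\eta=L\theta\le CL^9/n$. For $u\in[1-\eta,1+\eta]^k$ consider the cones
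\[
A_i(u)=\{x:\ u_i\la v_i,x\ra\ge u_l\la v_l,x\ra\text{ for all }l\}.
\]
For $0\le s\le1$ let $Z$ be centered Gaussian with covariance $\Gamma_s=(1-s)I+s(u_iu_jG_{ij})$. Different groups of its coordinates are independent, and the standard deviations are $\sigma_i=1+O(\eta)$. Define $y_*$ by $\bar\Phi(y_*)=L^2/k$, and let $U=[y_*,10\sqrt L]$. For $y\in U$,
\[
\Pi(y):=\prod_l\Phi(y/\sigma_l)=(1+O(\eta L^3))\Phi(y)^k .
\]

Let $S$ be a single index, or a pair $\{i,j\}$ with $sG_{ij}\ge-\frac12$. We claim that for $y\in U$,
\begin{equation}\label{eq:cond}
\Pb(Z_l\le y\text{ for all }l\mid Z_i=y\text{ for }i\in S)=(1+O(\theta))\Pi(y).
\end{equation}
All correlations are at most $2/L$. So under the conditioning each $Z_l$ with $l\notin S$ has mean at most $C/\sqrt L$ and variance at most $\sigma_l^2$, and exceeds $y_*$ with probability at most $CL^2/k$. The groups meeting $S$ thus contribute a factor $1-O(mL^2/k)$ to both sides. The same estimate shows that $\Pb(Z_i>y,Z_l>y)\le CL^4/k^2$ for $i\ne l$. By Bonferroni's inequalities, any other group, of size $m'$, contributes its part of $\Pi(y)$ times $1+O(m'^2L^4/k^2)$. Since $\sum m'^2\le mk$, this proves (\ref{eq:cond}). It also shows that the groups not meeting $S$ stay below $y_*$ with probability at most $e^{-L^2/2}$. So the values $y\notin U$ contribute $O(k^{-10})$ to the integrals below.

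Taking $s=1$ we get
\[
a_i(u):=\gamma_n(A_i(u))=(1+O(\theta))\int_Uu_i^{-1}\varphi(y/u_i)\Pi(y)\,dy .
\]
If $u_i=1+\eta$ and $u_j=1-\eta$, the ratio of the two integrands is at least $1+\eta$, so $a_i(u)>a_j(u)$. Now map $u$ to the point of the cube $[1-\eta,1+\eta]^k$ nearest to $u+a^0-a(u)$. By Brouwer's theorem this map has a fixed point. At that point $a_i<1/k$ forces $u_i=1+\eta$, and $a_j>1/k$ forces $u_j=1-\eta$. These cannot both occur, so all the measures are $1/k$. Fix this $u$, and let $A$ be the resulting partition.

Let $w_{ij}(s)$ be given by (\ref{eq:w}) for $\Gamma_s$ and $h=0$. Then
\begin{equation}\label{eq:wk}
|w_{ij}(s)-\kappa(sG_{ij})|\le\eta L^4k^{-2}.
\end{equation}
If $sG_{ij}\ge-\frac12$, this follows by integrating (\ref{eq:cond}) against the density of $(Z_i,Z_j)$ at $(y,y)$, which is $(1+O(\eta L))\varphi_{sG_{ij}}(y,y)$ on $U$. Otherwise $\{i,j\}$ is a whole group, and given $Z_i=Z_j$ their common value is centered with variance at most $\frac14+O(\eta)$. Comparing it with $y_*$ shows that $w_{ij}(s)\le k^{-3}$, and the same bound holds for $\kappa(sG_{ij})$.

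Put $d_{ij}=|u_iv_i-u_jv_j|$ and $x_{ij}=1-d_{ij}^2/2=G_{ij}+O(\eta)$. The common face of $A_i$ and $A_j$ has Gaussian measure $d_{ij}w_{ij}(1)$. The divergence theorem and (\ref{eq:F}) give
\[
\sum_{i<j}d_{ij}^2w_{ij}(1)=M_{\Gamma_1}(0)=m_k-\sum_{i<j}x_{ij}\int_0^1w_{ij}(s)\,ds .
\]
Since $\sqrt2d_{ij}\le d_{ij}^2+x_{ij}$, we conclude that
\[
D(A)\le\sum_{i<j}x_{ij}\int_0^1\big(w_{ij}(1)-w_{ij}(s)\big)ds\le\sum_{i<j}\chi(G_{ij})+C\eta^2L^4 .
\]
Here we used (\ref{eq:wk}) and the fact that at most $km\le\eta k^2$ entries of $G$ are nonzero. The last term is at most $CL^{22}/n^2\le C/(n\sqrt L)$. Lemmas \ref{lm:kappa} and \ref{lm:code} bound the sum. \endpf

Dividing by $m_k\asymp\sqrt L$ gives the Main Result.

\begin{co}\label{co:1}
There is an absolute constant $C$, and for each $p>1$ there are $c_p>0$ and $n_0(p)$, such that for $n\ge n_0(p)$ and $2n\le k\le n^p$:\\
(1) Every partition $A$ of $\R^n$ into $k$ measurable sets of Gaussian measure $1/k$ satisfies
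\[
P(A)\ge P(k)\Big(1+\frac{c_p\Theta}{n\log k}\Big).
\]
(2) Some partition $A$ of $\R^n$ into $k$ convex polyhedral cones of Gaussian measure $1/k$ satisfies
\[
P(A)\le P(k)\Big(1+\frac{C\Theta}{n\log k}\Big).
\]
\end{co}

In \cite{sc} the boundary is measured by means of $\e$-neighborhoods. After normalization, that quantity is at least $P(A)$ and equals it for polyhedral partitions. So Corollary \ref{co:1} holds for it too.

For a partition of $S^{n-1}$, let $P(A)$ be half the sum of the perimeters of its sets, normalized so that an equator has measure $1/\sqrt{2\pi}$. By polar coordinates, passing to the cones over the sets preserves both the measures and $P$. The cones in (2) have their apex at the origin, so both parts transfer.

\begin{co}\label{co:2}
For the same $n$ and $k$, and with the same constants, the bound (1) holds for every partition of $S^{n-1}$ into $k$ sets of equal Haar measure, and the bound (2) holds for some partition into $k$ spherically convex sets of equal measure.
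\end{co}

\begin{re}
Proposition \ref{pr:upper} allows $k$ up to $\exp(n^{1/50})$, but our lower bound needs $k$ to be polynomial in $n$. Does the relative excess remain of order $(\log k)/n$ in the larger range? We have also not identified the minimizers or the best constants. For $k=3n$, does $n(\log n)^{-1/3}$ times the relative excess converge?
\end{re}

\end{document}
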